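\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}
\def\argmin{\operatornamewithlimits{argmin}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbb I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\py}{\preceq_y}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
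\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]

\title{Minimax Rates in Unpaired Data Translation and\\
Schr\"odinger Potential Estimation without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a stochastic translation rule can be learned from separate samples of its inputs and its outputs. For any class of Markov kernels with densities and any convex class of source distributions, we bound the minimax risk from above and from below in terms of one deterministic modulus of stability. For parametric classes, the two bounds identify the exponent of the rate. The upper bound is attained by a least-squares adversarial estimator, and the lower bound holds even if the source is known exactly. We then bound the modulus for Schr\"odinger bridges. Suppose that the log-potentials are piecewise polynomial, as ReLU networks are, and that the conditional laws of the output satisfy a Poincar\'e inequality. Then the Kullback-Leibler risk is of order $1/n$, up to logarithms, for every time horizon and for arbitrarily multimodal data. The constant is polynomial in the dimension and in the signal-to-noise ratio. In the same setting, the usual empirical risk minimizer can have risk of order $1/\sqrt n$. For Gaussian mixture potentials, no estimator improves on $1/\sqrt n$ once the signal-to-noise ratio exceeds $\log n$.
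\end{abstract}

\section{Introduction}

In unpaired data translation, a learner observes an i.i.d.\ sample $Z_1, \dots, Z_n$ from a source distribution $\mu$ and an i.i.d.\ sample $Y_1, \dots, Y_n$ from a target distribution $\nu$. The task is to recover a rule that turns source points into target points. The Schr\"odinger bridge singles out one such rule. Let $\sfq(y \,|\, x)$ be the transition density of a reference process over the time interval $[0, T]$. The bridge $\pi^*$ is the coupling of $\mu$ and $\nu$ that is closest to $\mu(\dd x) \sfq(y \,|\, x) \dd y$ in relative entropy. Under mild conditions \citep{leonard14}, $\pi^* = \pi^{\varphi^*}$ for some log-potential $\varphi^*$, where
\begin{equation}
\label{eq:kernel}
    \pi^\varphi = \mu \otimes K_\varphi,
    \quad
    K_\varphi(y \,|\, x) = \frac{\sfq(y \,|\, x) \, e^{\varphi(y)}}{\cT[e^\varphi](x)},
    \quad
    \cT[g](x) = \int g(y) \, \sfq(y \,|\, x) \, \dd y.
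\end{equation}
Conversely, $\pi^\varphi$ is the bridge between its own marginals whenever $\varphi$ and $\log \cT[e^\varphi]$ are integrable. Given a class $\Phi$ of log-potentials, the usual estimate of $\varphi^*$ is the empirical risk minimizer (ERM)
\begin{equation}
\label{eq:erm}
    \hat\varphi_{\mathrm{ERM}} \in \argmin_{\varphi \in \Phi} \hat\cL(\varphi),
    \quad
    \hat\cL(\varphi) = \frac1n \sum_{j = 1}^n \log \cT[e^\varphi](Z_j) - \frac1n \sum_{i = 1}^n \varphi(Y_i).
\end{equation}

Our starting point is the work of \citet{puchkin26}. They showed that the ERM attains the rate $1/n$, up to logarithms, over well-specified parametric classes such as Gaussian mixtures and ReLU networks. Their reference is the Ornstein-Uhlenbeck (OU) process $\dd X_t = b(m - X_t) \dd t + \Sigma^{1/2} \dd W_t$ in $\R^d$, and their source is supported on $\{\|\Sigma^{-1/2}(x - m)\| \leq R\}$. Put $\Sigma_T = (1 - e^{-2bT}) \Sigma / (2b)$. The changes of variables $x \mapsto e^{-bT} \Sigma_T^{-1/2}(x - m)$ and $y \mapsto \Sigma_T^{-1/2}(y - m)$ bring this model to the form
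\begin{equation}
\label{eq:ou}
    \sfq(y \,|\, x) = \gamma(y - x),
    \quad
    \|x\| \leq \tau,
    \quad \text{where} \quad
    \tau = R \sqrt{\frac{2b}{e^{2bT} - 1}}
\end{equation}
and $\gamma$ is the standard Gaussian density. The number $\tau$ is the signal-to-noise ratio of the reference process. The theorem of \citet{puchkin26} asks for $bT$ to exceed a threshold of order $\log\log n \vee \log(d + R^2)$. For fixed $b$, this is a regime of small $\tau$, in which the reference process nearly forgets its starting point. A translation that keeps the content of its input needs large $\tau$. \citet{puchkin26} suggest that mixing is necessary for fast rates, because the loss \eqref{eq:erm} has no curvature without it.

This raises two questions. What is the best accuracy that unpaired data allow for a given class of translation rules? When fast rates fail, does the obstacle lie in the problem or in the loss \eqref{eq:erm}?

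\paragraph{Contribution.}
\begin{itemize}
    \item We show that the minimax risk of unpaired translation is governed by a deterministic modulus $\omega$, for any class of Markov kernels with densities and any convex class of sources (Theorem \ref{th:main}). For parametric classes, $\omega$ determines the exponent of the minimax rate, and exact knowledge of the source does not improve it (Corollary \ref{co:minimax}).
    \item We prove a stability inequality for bridges with piecewise polynomial log-potentials. It involves no spectral gap or isoperimetric constant of the data, and no ergodicity of the reference process (Theorem \ref{th:stability}). It gives the rate $1/n$, up to logarithms, with a constant polynomial in $d$ and $\tau$ (Corollary \ref{co:fast}).
    \item We show that the ERM misses this rate by a factor of nearly $\sqrt n$, already for a network with two neurons. For Gaussian mixture potentials, the slow rate is unavoidable (Theorem \ref{th:lower}). Thus the obstacle lies in the loss for the first class and in the problem for the second.
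\end{itemize}

\paragraph{Notations.}
We write $\nu f$ for $\int f \, \dd\nu$ and identify measures with their densities. For a Markov kernel $K$, we put $K_x = K(\cdot \,|\, x)$ and $Kf(x) = K_x f$. The second marginal of the coupling $\mu \otimes K$ is denoted by $\mu K$. Besides the Kullback-Leibler divergence $\KL$, we use the squared Hellinger distance and the triangular discrimination,
\[
    \sfH^2(\nu, \nu') = \int \big( \sqrt\nu - \sqrt{\nu'} \big)^2,
    \quad
    \sfD(\nu, \nu') = \int \frac{(\nu - \nu')^2}{\nu + \nu'}.
\]
All three satisfy the data processing inequality. Moreover,
\begin{equation}
\label{eq:div}
    \sfH^2 \leq \sfD \leq 2 \sfH^2 \leq 2 \KL
    \quad \text{and} \quad
    (\nu f - \nu' f)^2 \leq \sfD(\nu, \nu') \cdot (\nu + \nu') f^2,
\end{equation}
where the last bound is the Cauchy-Schwarz inequality. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants, and $\log_+ = 0 \vee \log$.

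\section{Related work}

\citet{korotin24} studied the estimator \eqref{eq:erm} over Gaussian mixtures and bounded its excess risk by $\mathcal O(1/\sqrt n)$. \citet{puchkin26} obtained fast rates under the mixing condition described above. \citet{puchkin25} and \citet{patarusau26} also assume that $bT$ is large. They treat the source as known and measure the error of the terminal marginal. \citet{belomestny26a} minimize a fixed-point residual instead of \eqref{eq:erm}. The preprint \citet{lifted26} identifies the constant in front of $1/n$ for a parametric potential estimator.

For the empirical Sinkhorn estimator, \citet{rigollet25} proved the rate $1/n$ with constants exponential in the ratio of the squared diameter to the regularization parameter. \citet{belomestny26b} gives polynomial dependence under additional conditions. Nonparametric minimax rates for the entropic cost and for the coupling density appear in \citet{minimax26}. In unregularized transport, \citet{divol22} derive fast rates for the analogue of \eqref{eq:erm} from a Poincar\'e inequality for the source. Such an inequality degenerates when the data have well-separated modes. The stability bound of \citet{chiarini24} controls the divergence between two bridges through the relative entropy and the squared Wasserstein distance between their targets. For multimodal targets, the latter can be of order $\sfH$ rather than $\sfH^2$, which corresponds to the slow rate. We are not aware of an earlier description of the minimax rate for a general class of translation rules, or of an earlier proof that \eqref{eq:erm} is suboptimal in rate.

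The proof of Theorem \ref{th:main} builds on classical ideas. Estimation from pairwise tests, and tests between convex sets of distributions, go back to \citet{lecam86} and \citet{birge83}; see also \citet{yatracos85} and \citet{baraud17}. \citet{donoho91} used a Hellinger modulus to describe the risk of estimating a linear functional over a convex class. \citet{juditsky09} and \citet{polyanskiy19} derived results of this kind from the minimax theorem. Our objective is the zero-sum form of the least-squares adversarial loss of \citet{mao17}. The idea of matching the discriminators to the generators appears in \citet{bai19}, where the latent distribution is known. In our problem the model is not convex, the unknown is a kernel, and the source may be impossible to estimate. The failure of the ERM resembles the failure of score matching on multimodal data found by \citet{koehler23}. Theorem \ref{th:stability} rests on the fact that a smooth nuisance cannot hide a kink, a principle familiar from regression kink designs \citep{card15}.

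\section{Main Results}

\subsection{The minimax risk of unpaired translation}

Let $\cK$ be a class of Markov kernels from $\cX$ to $\cY$. They do not have to be of the form \eqref{eq:kernel}. The target is $\nu = \mu K^*$ for an unknown kernel $K^*$, which may lie outside $\cK$. The error of a kernel $K$ is the squared Hellinger distance between the couplings,
\[
    \cR_\mu(K^*, K) = \sfH^2(\mu \otimes K^*, \mu \otimes K) = \int \sfH^2(K^*_x, K_x) \, \mu(\dd x).
\]
We need two assumptions.

\begin{As}
\label{as:dominated}
The kernels in $\cK$ have jointly measurable densities with respect to a $\sigma$-finite measure $\lambda$ on $\cY$.
\end{As}

\begin{As}
\label{as:convex}
The source $\mu$ belongs to a known convex set $\cM$ of probability measures on $\cX$.
\end{As}

The size of $\cM$ plays no role. It may consist of all distributions on $\cX$, or be defined by moment constraints or by bounds on the density. The \emph{modulus of stability} of the pair $(\cK, \cM)$ is
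\[
    \omega(t) = \sup\left\{ \cR_\mu(K, K') : K, K' \in \cK, \ \mu \in \cM, \ \sfH^2(\mu K, \mu K') \leq t \right\}.
\]
It measures how different two rules can be if they send the same source to nearly the same target. The discriminator that best separates $\mu K$ from $\mu K'$ depends on the unknown $\mu$. The next lemma shows that one discriminator serves all relevant sources at once. For $c > 0$, let
\[
    \sfG_c(\nu, \nu'; \psi) = 2 (\nu - \nu') \psi - c \, (\nu + \nu') \psi^2.
\]

\begin{Lem}
\label{lem:witness}
Suppose that Assumptions \ref{as:dominated} and \ref{as:convex} hold. For any $K, K' \in \cK$ and $t > 0$, there is a measurable function $\psi_{K, K', t} : \cY \to [-1, 1]$ such that
\[
    \sfG_1(\mu K, \mu K'; \psi_{K, K', t}) \geq t
    \quad \text{for all $\mu \in \cM$ with $\cR_\mu(K, K') > \omega(t)$.}
\]
\end{Lem}

Fix a finite subclass $\cK_0 \subseteq \cK$, for instance a net. Let $\mathbb T = \{2^j / n : j = 0, 1, \dots\} \cap (0, 4]$ and
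\[
    \Psi = \{\psi_{K, K', t} : K, K' \in \cK_0, \ t \in \mathbb T\}.
\]
This family does not depend on the data. Writing $\mu_n$ and $\nu_n$ for the empirical measures of the two samples, we define
\begin{equation}
\label{eq:estimator}
    \hat K \in \argmin_{K \in \cK_0} \; \max_{\psi \in \Psi} \; \sfG_{1/4}(\nu_n, \mu_n K; \psi).
\end{equation}
With $f = \psi / 4$, the objective equals $8 - 4 \nu_n (f - 1)^2 - 4 (\mu_n K) (f + 1)^2$. Hence \eqref{eq:estimator} is a least-squares adversarial estimator.

\begin{Th}
\label{th:main}
Suppose that Assumptions \ref{as:dominated} and \ref{as:convex} hold, and let $n \geq 2$.

\emph{(a)} For $\delta \in (0, 1)$, put
\[
    \Delta_0 = \min_{K \in \cK_0} \cR_\mu(K^*, K),
    \quad
    \Upsilon(n, \delta) = \frac{\log(n |\cK_0| / \delta)}n.
\]
There is an absolute constant $C$ such that, with probability at least $1 - \delta$,
\[
    \cR_\mu(K^*, \hat K) \leq 2 \Delta_0 + 2 \, \omega\big( C \Delta_0 + C \Upsilon(n, \delta) \big).
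\]
The two samples may depend on each other in an arbitrary way.

\emph{(b)} If the samples are independent, then every estimator $\widetilde K$, even one that is given $\mu$, satisfies
\[
    \sup_{\mu \in \cM, \, K^* \in \cK} \E \, \cR_\mu(K^*, \widetilde K) \geq \frac18 \, \omega\left( \frac1{4n} \right).
\]
\end{Th}

The proof is given in Appendix \ref{sec:main_proof}. Up to a logarithm, $\Delta_0 + \Upsilon(n, \delta)$ is the classical risk bound for learning from $n$ \emph{pairs}. Losing the pairing therefore costs one application of $\omega$.

Let $\mathfrak R_n$ be the minimax value of $\E \cR_\mu(K^*, \widetilde K)$ over $\mu \in \cM$ and $K^* \in \cK$, with independent samples. Let $\mathfrak R_n^{\mathrm{known}}$ be the same quantity for estimators that are given $\mu$. Taking $\delta = 1/n$ and using $\cR_\mu \leq 2$, we obtain the following statement.

\begin{Cor}
\label{co:minimax}
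In the setting of Theorem \ref{th:main}, suppose that $\cK$ has a $(1/n)$-net of cardinality at most $n^D$ with respect to $\sup_{\mu \in \cM} \cR_\mu$, where $D \geq 1$. Then
\[
    \frac18 \, \omega\left( \frac1{4n} \right)
    \leq \mathfrak R_n^{\mathrm{known}}
    \leq \mathfrak R_n
    \leq 2 \, \omega\left( \frac{C D \log n}n \right) + \frac4n
\]
with an absolute constant $C$. If such nets exist for all $n \geq 2$, then, for any $a \in (0, 1]$, the following three properties are equivalent: $\mathfrak R_n \leq n^{-a + o(1)}$; \ $\mathfrak R_n^{\mathrm{known}} \leq n^{-a + o(1)}$; \ $\omega(t) \leq t^{a + o(1)}$ as $t \to 0$.
\end{Cor}

Thus, for every parametric class, translation from an unknown source has the same minimax exponent as generative modelling from a known one.

\begin{Rem}
Convexity cannot be omitted. Let $\cX = \cY = \{1, \dots, N\} \times \{\pm 1\}$, let $\cK$ consist of the identity and the sign flip, and let $\cM$ consist of the uniform distributions on graphs of functions $\{1, \dots, N\} \to \{\pm 1\}$. Then $\omega(t) = 0$ for $t < 2$. Now draw the function uniformly at random. Unless some index appears twice among the $2n$ observations, the data have the same law under both kernels. Hence $\mathfrak R_n \gtrsim 1$ whenever $N \geq 4 n^2$.
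\end{Rem}

\subsection{Fast rates without mixing}

We return to the class $\cK = \{K_\varphi : \varphi \in \Phi\}$ with $\cY = \R^d$, and let $\cM$ consist of \emph{all} distributions on $\cX$. Fix integers $k, P \geq 1$ and a number $L \geq 1$. The reference process only has to be smooth.

\begin{As}
\label{as:reference}
For every $x \in \cX$, the function $y \mapsto \log \sfq(y \,|\, x)$ belongs to $C^{k + 2}(\R^d)$. Its derivatives along any unit vector $v$ satisfy $|\partial_v^j \log \sfq(y \,|\, x)| \leq L (1 + \|y\|)^k$ for $1 \leq j \leq k + 2$.
\end{As}

In the model \eqref{eq:ou}, this holds with $L = 1 + \tau$ for every $T > 0$. Next, we describe the log-potentials.

\begin{As}
\label{as:spline}
Every $\varphi \in \Phi$ is locally Lipschitz, with $\|\nabla \varphi(y)\| \leq L (1 + \|y\|)^k$ almost everywhere. Every line in $\R^d$ can be split into at most $P$ intervals on each of which $\varphi$ is a polynomial of degree at most $k$.
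\end{As}

\begin{As}
\label{as:poincare}
For every $\varphi \in \Phi$ and $x \in \cX$, the distribution $Q = K_\varphi(\cdot \,|\, x)$ is well defined, its mean has norm at most $L$, and $\Var_Q(f) \leq L \, Q \|\nabla f\|^2$ for all locally Lipschitz $f$.
\end{As}

Assumption \ref{as:spline} covers ReLU networks, their sums with quadratic forms, and splines. Assumption \ref{as:poincare} concerns the law of the output for one fixed input. It is a property of the model, and it allows $\mu$ and $\nu$ to have arbitrarily many well-separated modes. We give sufficient conditions in Appendix \ref{sec:discussion}.

\begin{Th}
\label{th:stability}
Suppose that Assumptions \ref{as:reference}, \ref{as:spline}, and \ref{as:poincare} hold. There is a constant $C_k$, depending only on $k$, with the following property. For any distribution $\mu$ on $\cX$, any $\varphi, \varphi' \in \Phi$, and any $t > 0$ such that $\sfH^2(\mu K_\varphi, \mu K_{\varphi'}) \leq t$,
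\[
    \KL(\pi^\varphi, \pi^{\varphi'}) + \KL(\pi^{\varphi'}, \pi^\varphi)
    \leq \big( d + P + L + \log_+(1/t) \big)^{C_k} \, t.
\]
\end{Th}

The proof is given in Appendix \ref{sec:stability_proof}. To turn this inequality into a rate, we use a parametrization of the same type as in \citet{puchkin26}.

\begin{As}
\label{as:parametric}
We have $\Phi = \{\varphi_\theta : \theta \in \Theta\}$ with $\Theta \subseteq [-1, 1]^D$. For some $\Lambda \geq 1$ and all $\theta, \theta', y$, it holds that $|\varphi_\theta(y) - \varphi_{\theta'}(y)| \leq \Lambda (1 + \|y\|)^{k + 1} \|\theta - \theta'\|_\infty$.
\end{As}

\begin{Cor}
\label{co:fast}
Suppose that Assumptions \ref{as:reference}--\ref{as:parametric} hold, and let $n \geq 2$. There are a finite subclass $\cK_0$ and a constant $C_k$, depending only on $k$, such that $\hat\pi = \mu \otimes \hat K$ has the following property. For any source $\mu$ on $\cX$ and any $\delta \in (0, 1)$, with probability at least $1 - \delta$,
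\[
    \sfH^2(\pi^*, \hat\pi) \leq (d + P + L + \log n)^{C_k} \left( \Delta + \frac{D \log(\Lambda n) + \log(1/\delta)}n \right),
\]
where $\Delta = \inf_{\varphi \in \Phi} \KL(\pi^*, \pi^\varphi)$. If $\varphi^* \in \Phi$, then the same bound holds for $\KL(\pi^*, \hat\pi)$.
\end{Cor}

There is no condition on the time horizon, and the reference process need not be ergodic. Appendix \ref{sec:discussion} extends the Hellinger bound to sources with unbounded support.

\section{Lower Bounds}

We now show that Corollary \ref{co:fast} fails for the ERM, and that neither of its two structural hypotheses can be dropped. One dimension is enough. Let
\[
    r(y) = \mathrm{ReLU}(y + 1) - \mathrm{ReLU}(y - 1) - 1 = (-1) \vee (y \wedge 1).
\]

\begin{Th}
\label{th:lower}
Consider the model \eqref{eq:ou} with $d = 1$, $\tau \geq \log n$, and independent samples. Let $\cM$ consist of all distributions on $[-\tau, \tau]$. There are absolute constants $c > 0$ and $n_0$ such that the following holds for $n \geq n_0$.

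\emph{(a)} The class $\Phi = \{\theta r : |\theta| \leq 1\}$ satisfies Assumptions \ref{as:reference}--\ref{as:parametric} with $k = D = \Lambda = 1$, $P = 3$, and $L = \tau + e^2$. For $\varphi^* = 0$ and some absolutely continuous $\mu \in \cM$, with probability at least $1/3$,
\[
    \KL\big( \pi^*, \pi^{\hat\varphi_{\mathrm{ERM}}} \big) \geq \sfH^2\big( \pi^*, \pi^{\hat\varphi_{\mathrm{ERM}}} \big) \geq c / \sqrt n.
\]

\emph{(b)} Let $\Phi = \{\varphi_1, \varphi_2\}$, where $e^{\varphi_i(y)} = i \, \gamma(y - 1) + \gamma(y + 1)$ are Gaussian mixtures. Assumptions \ref{as:reference}--\ref{as:poincare} hold with $k = 1$ and $L = 1 + \tau$, except that the log-potentials are not piecewise polynomial. We have $\mathfrak R_n^{\mathrm{known}} \geq c / \sqrt n$.

\emph{(c)} Let $\Phi = \{|y| \log n + \theta r(y) : \theta \in \{0, 1\}\}$. Assumptions \ref{as:reference} and \ref{as:spline} hold with $k = 1$, $P = 4$, and $L = 1 + \tau$. We have $\mathfrak R_n^{\mathrm{known}} \geq c / \sqrt n$.
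\end{Th}

The proof is given in Appendix \ref{sec:lower_proof}. Take $\tau = \log n$ in part (a). By Corollary \ref{co:fast}, the estimator \eqref{eq:estimator} has error at most $(\log n)^{C} / n$ with probability $1 - 1/n$, for every source. The ERM has error at least $c / \sqrt n$ for one of them. The bounds in parts (b) and (c) are then tight up to logarithms. Indeed, \eqref{eq:div} and the identity \eqref{eq:J} below give $\omega(t) \lesssim \sqrt t$ for both classes, because the differences of their log-potentials are bounded.

\section{Conclusion}

We showed that, over any convex class of sources, the sample complexity of unpaired translation is governed by a deterministic modulus of stability. For Schr\"odinger bridges at large signal-to-noise ratio, this separates two common parametrizations. Piecewise polynomial log-potentials with conditional laws satisfying a Poincar\'e inequality can be learned at the fast rate, although the ERM may fail to do so. Gaussian mixture potentials cannot in general be learned at this rate by any method.

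Our results are statistical. Each discriminator solves a convex problem, but we do not claim that \eqref{eq:estimator} can be computed efficiently. We have not optimized the exponent $C_k$, and the approximation error in Corollary \ref{co:fast} carries a polynomial factor, whereas \citet{puchkin26} obtain leading constant one under mixing. It would be useful to find explicit discriminators for ReLU networks.

\appendix

\section{On Assumptions \ref{as:spline} and \ref{as:poincare}}
\label{sec:discussion}

Consider a ReLU network with hidden widths $W_1, \dots, W_H$, restricted to a line. On each interval where the earlier layers are affine, the $i$-th layer creates at most $W_i$ breakpoints. So Assumption \ref{as:spline} holds with $k = 1$ and $P = \prod_i (W_i + 1)$, provided that $L$ exceeds the Lipschitz constant. For bounded depth, $P$ is polynomial in the width. Adding a quadratic form to the network gives $k = 2$ with the same $P$.

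For Assumption \ref{as:poincare}, consider the model \eqref{eq:ou} and log-potentials
\begin{equation}
\label{eq:example}
    \varphi(y) = \|y\|^2 / 2 - V(y) + u(y).
\end{equation}
Here $V$ is $\alpha$-strongly convex and has a subgradient of norm at most $L_0$ at the origin, and $\sup u - \inf u \leq M$. All concave log-potentials have this form, with $\alpha = 1$ and $u = 0$. For $u = 0$, the density $K_\varphi(y \,|\, x) \propto e^{x^\top y - V(y)}$ is $\alpha$-strongly log-concave. Its Poincar\'e constant is at most $1/\alpha$, its mode has norm at most $(\tau + L_0) / \alpha$, and its mean squared distance from the mode is at most $d / \alpha$. The term $u$ changes the density and the Poincar\'e constant by a factor of at most $e^M$ \citep[Chapter 4]{bgl14}. Hence Assumption \ref{as:poincare} holds as soon as
\[
    L \geq e^M \left( \frac{1 + \tau + L_0}\alpha + \sqrt{\frac d\alpha} \right).
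\]

For classes of the form \eqref{eq:example} that satisfy Assumptions \ref{as:spline} and \ref{as:parametric}, the source may also have unbounded support. Let $\cM$ be the convex set of distributions on $\R^d$ with $\mu \, e^{\|x\| / \tau} \leq 2$. For $t \leq 1/2$, let $\mu_t$ be $\mu$ conditioned on the ball of radius $\tau \log(2/t)$. The complement of this ball has mass at most $t$, so $\sfH^2(\mu, \mu_t) \leq 2t$ and $\cR_\mu \leq \cR_{\mu_t} + 2t$. If $\sfH^2(\mu K, \mu K') \leq t$, then $\sfH^2(\mu_t K, \mu_t K') \leq 16 t$, and Theorem \ref{th:stability} applies to $\mu_t$. Thus $\omega(t) / t$ is again bounded by a polynomial in the parameters and in $\log(1/t)$. The same truncation with $t = 1/(4n)$ provides the net, and the Hellinger bound of Corollary \ref{co:fast} follows.

\section{Proof of Theorem \ref{th:main}}
\label{sec:main_proof}

\subsection{Proof Insights}

Fast rates come from a Bernstein-type condition: the variance of a test statistic must be dominated by its mean. The ERM compares $\varphi$ and $\varphi'$ through the function $\varphi - \varphi'$. This function may take different constant values on different clusters of the data. Such offsets do not affect the translation of points within a cluster, but they inflate the variance. Lemma \ref{lem:witness} replaces $\varphi - \varphi'$ by a function $\psi$ that satisfies the Bernstein-type condition $(\nu + \nu') \psi^2 + t \leq 2 (\nu - \nu') \psi$ by construction. Convexity enters because both $\cR_\mu(K, K')$ and $\sfG_1(\mu K, \mu K'; \psi)$ are affine in $\mu$.

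\subsection{Rigorous proof}

\noindent\textbf{Step 1: uniform concentration.}\quad
Write $\Upsilon = \Upsilon(n, \delta)$. Fix $K \in \cK_0$ and $\psi \in \Psi$, and let $f_\pm = 2\psi \pm \psi^2 / 4$. Then $|f_\pm| \leq 3 |\psi| \leq 3$ and
\[
    \sfG_{1/4}(\nu_n, \mu_n K; \psi) = \nu_n f_- - \mu_n (K f_+).
\]
We have $\nu f_-^2 \leq 9 \nu \psi^2$ and, by Jensen's inequality, $\mu (K f_+)^2 \leq 9 (\mu K) \psi^2$. Bernstein's inequality and the inequality of arithmetic and geometric means show that, with probability at least $1 - 4 e^{-u}$,
\[
    |(\nu_n - \nu) f_-| + |(\mu_n - \mu)(K f_+)| \leq \frac18 (\nu + \mu K) \psi^2 + \frac{C u}n.
\]
Each sample is treated separately here, so their joint law is irrelevant. Since $|\mathbb T| \leq 2n$, there are at most $2n |\cK_0|^3$ pairs $(K, \psi)$. By the union bound, there is an absolute constant $C_0 \geq 1$ such that, with probability at least $1 - \delta$,
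\begin{equation}
\label{eq:concentration}
    \sfG_{1/2}(\nu, \mu K; \psi) - C_0 \Upsilon
    \leq \sfG_{1/4}(\nu_n, \mu_n K; \psi)
    \leq \sfG_{1/8}(\nu, \mu K; \psi) + C_0 \Upsilon
\end{equation}
for all $K \in \cK_0$ and $\psi \in \Psi$. We work on this event.

\medskip
\noindent\textbf{Step 2: misspecification.}\quad
Let $K^\circ \in \cK_0$ attain $\Delta_0$. Put $\nu^\circ = \mu K^\circ$ and $\sfD^\circ = \sfD(\nu, \nu^\circ)$, so that $\sfD^\circ \leq 2 \Delta_0$. For $\psi \in \Psi$, let $V = (\nu + \nu^\circ) \psi^2$. By \eqref{eq:div},
\begin{equation}
\label{eq:oracle}
    \sfG_{1/8}(\nu, \nu^\circ; \psi) \leq 2 \sqrt{\sfD^\circ V} - V/8 \leq 8 \sfD^\circ.
\end{equation}
Similarly, for any distribution $\nu'$,
\begin{align}
\label{eq:shift}
    \sfG_{1/2}(\nu, \nu'; \psi) - \sfG_1(\nu^\circ, \nu'; \psi)
    &= (\nu - \nu^\circ) \left( 2\psi - \frac34 \psi^2 \right) + \frac V4 + \frac12 \nu' \psi^2 \notag\\
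    &\geq -3 \sqrt{\sfD^\circ V} + \frac V4
    \geq -9 \sfD^\circ.
\end{align}

\medskip
\noindent\textbf{Step 3: upper bound.}\quad
Let $t \in \mathbb T$ satisfy $\cR_\mu(K^\circ, \hat K) > \omega(t)$, and take $\psi = \psi_{K^\circ, \hat K, t}$. Lemma \ref{lem:witness}, \eqref{eq:shift}, and \eqref{eq:concentration} give
\[
    \sfG_{1/4}(\nu_n, \mu_n \hat K; \psi) \geq t - 9 \sfD^\circ - C_0 \Upsilon.
\]
On the other hand, the definition of $\hat K$, \eqref{eq:concentration}, and \eqref{eq:oracle} give
\[
    \sfG_{1/4}(\nu_n, \mu_n \hat K; \psi)
    \leq \max_{\psi' \in \Psi} \sfG_{1/4}(\nu_n, \mu_n K^\circ; \psi')
    \leq 8 \sfD^\circ + C_0 \Upsilon.
\]
Hence $t \leq t_0$, where $t_0 = 17 \sfD^\circ + 2 C_0 \Upsilon \geq 1/n$. If $t_0 < 2$, then $\mathbb T$ contains a point of $(t_0, 2 t_0]$, and therefore $\cR_\mu(K^\circ, \hat K) \leq \omega(2 t_0)$. If $t_0 \geq 2$, the same inequality holds by the definition of $\omega$, since $\sfH^2 \leq 2$. The triangle inequality for the Hellinger distance yields $\cR_\mu(K^*, \hat K) \leq 2 \Delta_0 + 2 \omega(2 t_0)$. This proves (a).

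\medskip
\noindent\textbf{Step 4: lower bound.}\quad
Take $\mu \in \cM$ and $K, K' \in \cK$ with $\sfH^2(\mu K, \mu K') \leq 1/(4n)$. Let $Q$ and $Q'$ be the laws of the data under $K^* = K$ and $K^* = K'$. The source sample has the same law in both cases, so $\sfH^2(Q, Q') \leq 1/4$. The total variation distance between $Q$ and $Q'$ is then at most $1/2$. Every kernel $\widetilde K$ satisfies $\cR_\mu(K, \widetilde K) + \cR_\mu(K', \widetilde K) \geq \cR_\mu(K, K') / 2$. Integrating this inequality against $Q \wedge Q'$, we find that the two expected risks add up to at least $\cR_\mu(K, K') / 4$. Taking the supremum over $\mu$, $K$, and $K'$ proves (b).
\myendproof

\subsection{Proof of Lemma \ref{lem:witness}}

We use the minimax theorem of \citet{fan53} in the following form. Let $\mathbb B$ be a compact convex subset of a Hausdorff topological vector space, and let $\cM'$ be a convex set. Suppose that $F : \mathbb B \times \cM' \to \R$ is concave and upper semicontinuous in the first argument and convex in the second. Then $\max_{\mathbb B} \inf_{\cM'} F = \inf_{\cM'} \max_{\mathbb B} F$.

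The set $\cM' = \{\mu \in \cM : \cR_\mu(K, K') > \omega(t)\}$ is convex. If it is empty, take $\psi_{K, K', t} = 0$. Otherwise, let $\mathbb B$ be the unit ball of $L_\infty(\lambda)$ with the weak-$*$ topology, which is compact. Put $F(\psi, \mu) = \sfG_1(\mu K, \mu K'; \psi)$. This function is affine in $\mu$. Writing $\nu = \mu K$ and $\nu' = \mu K'$, we have
\[
    F(\psi, \mu) = \inf_{f \in \mathbb B} \left\{ 2 (\nu - \nu') \psi - (\nu + \nu')(2 f \psi - f^2) \right\}.
\]
Since $\nu$ and $\nu'$ have densities in $L_1(\lambda)$, this is an infimum of weak-$*$ continuous affine functions of $\psi$. So $F$ is concave and upper semicontinuous in $\psi$. Its maximum over $\mathbb B$ is attained at $\psi = (\nu - \nu') / (\nu + \nu')$ and equals $\sfD(\nu, \nu')$. For $\mu \in \cM'$, the definition of $\omega$ gives $\sfD(\nu, \nu') \geq \sfH^2(\nu, \nu') > t$. By the minimax theorem, some $\psi \in \mathbb B$ satisfies $F(\psi, \mu) \geq t$ for all $\mu \in \cM'$.
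\myendproof

\section{Proof of Theorem \ref{th:stability}}
\label{sec:stability_proof}

\subsection{Proof Insights}

Let $\xi = \varphi' - \varphi$. The log-ratio of the two target densities is $\xi - a$, where $a$ is a smooth function that depends on the source. If the targets are close, then the smooth function $a$ is close to the piecewise polynomial function $\xi$. This forces the derivatives of $a$ of order $k + 1$ to be small wherever the targets have mass. Consequently, $a$ is nearly a polynomial on each cluster of the data. We subtract the constant terms of these polynomials, which are the offsets that harm the ERM. What remains is a function whose second moment is controlled by the divergence between the couplings.

This function depends on $\mu$, so it cannot be used as a discriminator. Lemma \ref{lem:witness} is what allows us to argue with a known source.

\subsection{Rigorous proof}

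We may assume that $\varphi(0) = \varphi'(0) = 0$. Let $K, \pi, \nu$ be the kernel, the coupling, and the target that correspond to $\varphi$, and define $K', \pi', \nu'$ in the same way for $\varphi'$. Put $\bar K = K + K'$, $\bar\nu = \nu + \nu'$, and
\[
    A = d + P + L + \log_+(1/t) \geq 3.
\]
For numbers, $u \preceq v$ means that $u \leq A^C v$. For functions of $y$, the notation $F \py G$ means that $F(y) \leq A^C (1 + \|y\|)^C G(y)$ for almost all $y$. In both cases, $C$ depends only on $k$. For example, $|\xi| + \|\nabla \xi\| \py 1$. The next lemma lets us integrate such inequalities.

\begin{Lem}
\label{lem:integration}
Let $\varrho = 5 A^2$, $x \in \cX$, and $Q \in \{K_x, K'_x, \bar\nu\}$. Suppose that $0 \leq F \py 1$. Then $Q F \preceq 1$ and $Q[F \, \1\{\|y\| > \varrho\}] \preceq t$. If also $F \py G$ for some $G \geq 0$, then $Q F \preceq Q G + t$.
\end{Lem}

Let $\zeta = \log \cT[e^{\varphi'}] - \log \cT[e^\varphi]$, so that $\log (K'_x / K_x) = \xi - \zeta(x)$. Define $j(x) = \KL(K_x, K'_x) + \KL(K'_x, K_x)$. Then
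\begin{equation}
\label{eq:J}
    j(x) = K'_x \xi - K_x \xi
    \quad \text{and} \quad
    J := \KL(\pi, \pi') + \KL(\pi', \pi) = \mu j = (\nu' - \nu) \xi.
\end{equation}
Our goal is to show that $J \preceq t$. By Lemma \ref{lem:integration}, $J \preceq 1$. So $J$ is finite, and we may assume that $t \leq 1$.

\medskip
\noindent\textbf{Step 1: the smooth part of the density ratio.}\quad
By \eqref{eq:kernel}, the function $s = \log(\nu' / \nu)$ equals $\xi - a$, where
\[
    a(y) = \log \int \frac{\sfq(y \,|\, x)}{\cT[e^\varphi](x)} \, \mu(\dd x) - \log \int \frac{\sfq(y \,|\, x)}{\cT[e^{\varphi'}](x)} \, \mu(\dd x).
\]
The two integrals are finite for almost all $y$. The bounds in Assumption \ref{as:reference} are uniform in $x$. Hence the integrals are finite for all $y$ and can be differentiated $k + 2$ times under the integral sign.

Both Kullback-Leibler divergences between $K_x$ and $K'_x$ are non-negative, so $K_x \xi \leq \zeta(x) \leq K'_x \xi$. It follows that $\sup |a| \leq \sup |\zeta| \preceq 1$ and $|s| \py 1$. We have $|s| \leq (2 + |s|) \, |\tanh(s/2)|$ and $\bar\nu \tanh^2(s/2) = \sfD(\nu, \nu') \leq 2t$. Lemma \ref{lem:integration} then gives
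\begin{equation}
\label{eq:s}
    \bar\nu s^2 \preceq t.
\end{equation}

Let $\pi(\dd x \,|\, y) \propto \sfq(y \,|\, x) \mu(\dd x) / \cT[e^\varphi](x)$ be the conditional law of the input, and define $\pi'(\dd x \,|\, y)$ in the same way. Let $\beta(y) \in [0, 1]$ be the total variation distance between them. Pinsker's inequality and the chain rule for relative entropy give
\begin{equation}
\label{eq:beta}
    \bar\nu \beta^2 \leq J / 2.
\end{equation}
Fix a unit vector $v$ and $1 \leq l \leq k + 2$. The derivative $\partial_v^l$ of the first logarithm in the definition of $a$ is a universal polynomial in the quantities
\[
    \int \frac{\partial_v^i \sfq(y \,|\, x)}{\sfq(y \,|\, x)} \, \pi(\dd x \,|\, y),
    \quad 1 \leq i \leq l.
\]
For the second logarithm, we get the same polynomial with $\pi'$ in place of $\pi$. By Assumption \ref{as:reference}, $\sup_x |\partial_v^i \sfq / \sfq| \py 1$. Therefore
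\begin{equation}
\label{eq:derivatives}
    |\partial_v^l a| \py \beta,
    \quad 1 \leq l \leq k + 2.
\end{equation}
By polarization, each partial derivative of order $l$ is a linear combination of at most $2^l$ derivatives $\partial_v^l$, with coefficients bounded in terms of $l$. Hence \eqref{eq:derivatives} also holds for the Euclidean norm $\|\nabla^l a\|$ of the tensor of $l$-th derivatives.

\medskip
\noindent\textbf{Step 2: the derivatives of order $k + 1$ are small.}\quad
This is the only step that uses the piecewise polynomial structure.

\begin{Lem}
\label{lem:inverse}
Let $I \subset \R$ be a closed interval of length $h$, and let $a \in C^{k + 2}(I)$. Let $\xi$ be piecewise polynomial on $I$, of degree at most $k$ and with at most $N$ pieces. Then, with $C$ depending only on $k$,
\[
    \int_I \big| a^{(k + 1)} \big|^2 \leq C N^{2k + 3} h^{-2k - 2} \int_I (\xi - a)^2 + 2 h^2 \int_I \big| a^{(k + 2)} \big|^2.
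\]
\end{Lem}

On the ball of radius $\varrho + 1$, the functions $\log \nu$ and $\log \nu'$ are Lipschitz with constant $1/h_0 := 2L (\varrho + 2)^k$. Note that $h_0 \leq 1$ and $1 / h_0 \preceq 1$. Let $h \in (0, h_0]$ be a parameter to be chosen in Step 5. None of the hidden constants below depends on $h$.

Fix a unit vector $v$, and cut each line parallel to $v$ into the segments $\{ih \leq v^\top y \leq (i + 1) h\}$, $i \in \mathbb Z$. On a segment that meets the ball $\{\|y\| \leq \varrho\}$, the density $\bar\nu$ varies by a factor of at most $e$. We apply Lemma \ref{lem:inverse} with $N = 2P$ to each such segment, insert the weight $\bar\nu$, sum over the segments, and integrate over the lines. This gives
\[
    \bar\nu \big[ |\partial_v^{k + 1} a|^2 \, \1\{\|y\| \leq \varrho\} \big]
    \preceq h^{-2k - 2} \, \bar\nu s^2 + h^2 \, \bar\nu |\partial_v^{k + 2} a|^2.
\]
By \eqref{eq:beta}, \eqref{eq:derivatives}, and Lemma \ref{lem:integration}, we have $\bar\nu |\partial_v^{k + 2} a|^2 \preceq J + t$. The integral of $|\partial_v^{k + 1} a|^2$ outside the ball is $\preceq t$. Introduce the local error
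\[
    \varepsilon(x) = \bar K_x \big[ s^2 + \|\nabla^{k + 1} a\|^2 \big] + t.
\]
Using \eqref{eq:s} and polarization, we conclude that
\begin{equation}
\label{eq:E}
    \mu \varepsilon \preceq E := h^{-2k - 2} \, t + h^2 J.
\end{equation}

\medskip
\noindent\textbf{Step 3: removing the offsets.}\quad
Expand the Taylor polynomial of $a$ at the point $y$ in monomials:
\[
    p_y(z) = \sum_{l = 0}^k \frac1{l!} \nabla^l a(y) \big[ (z - y)^{\otimes l} \big]
    = c_0(y) + \sum_{1 \leq |\alpha| \leq k} c_\alpha(y) z^\alpha.
\]
Let $c(y)$ be the vector of the coefficients $c_\alpha(y)$ with $1 \leq |\alpha| \leq k$. When we differentiate in $y$, the sum telescopes, and $\partial_{y_i} p_y(z) = \nabla^k \partial_i a(y) [(z - y)^{\otimes k}] / k!$. Moreover, $p_y$ and $a$ have the same value and the same gradient at $z = y$. Together with \eqref{eq:derivatives}, these facts give
\begin{equation}
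\label{eq:taylor}
    |c_0| \py 1,
    \quad
    \|c\| \py \beta,
    \quad
    |a - c_0| + \|\nabla a\| \py \|c\|,
    \quad
    \|\nabla c_0\| + \|\nabla c\| \py \|\nabla^{k + 1} a\|.
\end{equation}
In particular, the Poincar\'e inequality and Lemma \ref{lem:integration} imply that
\begin{equation}
\label{eq:var_c}
    Q \|c - Q c\|^2 \preceq \varepsilon(x)
    \quad \text{for $Q \in \{K_x, K'_x\}$.}
\end{equation}
The next lemma says that the two conditional laws overlap if $c$ is small under one of them.

\begin{Lem}
\label{lem:overlap}
There is $\vartheta = A^{-C}$, with $C$ depending only on $k$, such that the following holds. If $\varepsilon(x) \leq \vartheta^2$ and $\|K_x c\| \wedge \|K'_x c\| \leq 3 \vartheta$, then $\int K_x \wedge K'_x \geq \kappa$, where $\kappa = 1 / (8 e^6)$.
\end{Lem}

Fix this $\vartheta$, and note that $1 / \vartheta \preceq 1$. Define
\[
    \chi = 0 \vee \big( (2 - \|c\| / \vartheta) \wedge 1 \big),
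    \quad
    g = \chi c_0,
    \quad
    w = a - g = (a - c_0) + (1 - \chi) c_0.
\]
Since $1 - \chi \leq \|c\| / \vartheta$, the bounds \eqref{eq:taylor} yield
\begin{equation}
\label{eq:gw}
    |w| \py \beta,
    \quad
    \|\nabla g\| \py \|\nabla^{k + 1} a\|,
    \quad
    |g| \py \1\{\|c\| \leq 2\vartheta\}.
\end{equation}
By \eqref{eq:beta} and Lemma \ref{lem:integration}, $\bar\nu w^2 \preceq J + t$. Combining this with \eqref{eq:div} and \eqref{eq:s}, we get
\begin{equation}
\label{eq:sw}
    |(\nu' - \nu)(s + w)| \preceq \sqrt{t (J + t)}.
\end{equation}

\medskip
\noindent\textbf{Step 4: the offsets contribute little.}\quad
We claim that, for every $x \in \cX$, the number $u = K'_x g - K_x g$ satisfies
\begin{equation}
\label{eq:claim}
    |u| \preceq \sqrt{j(x) \varepsilon(x)} + \varepsilon(x).
\end{equation}
There are three cases.

\emph{Case 1: $\int K_x \wedge K'_x \geq \kappa$.} Let $\sfD_x = \sfD(K_x, K'_x)$. Then $\sfD_x \leq \int |K_x - K'_x| \leq 2 - 2\kappa$, and $\sfD_x \leq j(x)$ by \eqref{eq:div}. Applying \eqref{eq:div} to the function $g - (K_x g + K'_x g) / 2$, we obtain
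\[
    u^2 \leq \sfD_x \left( \Var_{K_x}(g) + \Var_{K'_x}(g) + u^2 / 2 \right).
\]
Hence $\kappa u^2 \leq j(x) \, L \, \bar K_x \|\nabla g\|^2 \preceq j(x) \varepsilon(x)$, by \eqref{eq:gw} and Lemma \ref{lem:integration}.

\emph{Case 2: $\varepsilon(x) > \vartheta^2$.} Then $|u| \leq \bar K_x |g| \preceq 1 \preceq \varepsilon(x)$.

\emph{Case 3: neither of the above holds.} By Lemma \ref{lem:overlap}, $\|Q c\| > 3 \vartheta$ for both $Q = K_x$ and $Q = K'_x$. Chebyshev's inequality and \eqref{eq:var_c} give $Q\{\|c\| \leq 2\vartheta\} \preceq \varepsilon(x)$. Then \eqref{eq:gw} and Lemma \ref{lem:integration} give $Q |g| \preceq \varepsilon(x)$. This completes the proof of \eqref{eq:claim}.

\medskip
\noindent\textbf{Step 5: choice of $h$.}\quad
Integrate \eqref{eq:claim} with respect to $\mu$. The Cauchy-Schwarz inequality and \eqref{eq:E} give $|(\nu' - \nu) g| \preceq \sqrt{J E} + E$. Since $\xi = s + w + g$, it follows from \eqref{eq:J} and \eqref{eq:sw} that
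\[
    J \preceq \sqrt{t (J + t)} + \sqrt{J E} + E.
\]
Recall that $h \leq 1$, and note that $h^{-k - 1} \sqrt{t J} \leq h^{-2k - 3} t + h J$. Therefore
\[
    J \leq A^{C} \big( h^{-2k - 3} \, t + h J \big)
\]
with $C$ depending only on $k$. Taking $h = h_0 \wedge (A^{-C} / 2)$, we obtain $J \preceq t$.
\myendproof

\subsection{Proof of Lemma \ref{lem:integration}}

It is enough to consider $Q = K_x$. The case $Q = K'_x$ is the same, and the case $Q = \bar\nu$ follows by integration in $x$. By Assumption \ref{as:poincare}, $Q \|y\| \leq L + \sqrt{dL} \leq 2A$. Under a Poincar\'e inequality with constant $L$, every $1$-Lipschitz function $f$ satisfies $Q\{f \geq Qf + u\} \leq 3 e^{-u / \sqrt L}$ for $u \geq 0$ \citep[Section 4]{bobkov97}. Taking $f(y) = \|y\|$, we see that each moment of $1 + \|y\|$ of a fixed order is bounded by a fixed power of $A$. We also obtain
\[
    Q\{\|y\| > \varrho\} \leq 3 e^{-4A} \leq t^2.
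\]
Hence $Q F \preceq 1$ and $Q F^2 \preceq 1$. The Cauchy-Schwarz inequality gives $Q[F \, \1\{\|y\| > \varrho\}] \preceq t$. Finally, $1 + \|y\| \preceq 1$ on the ball of radius $\varrho$, so the integral of $F$ over this ball is $\preceq Q G$.
\myendproof

\subsection{Proof of Lemma \ref{lem:inverse}}

There is a subinterval $I'$ of length $h/N$ on which $\xi$ is a polynomial of degree at most $k$. By rescaling a fixed bump function, we find a smooth probability density $\eta$, compactly supported in the interior of $I'$, with $\int |\eta^{(k + 1)}|^2 \leq C (N/h)^{2k + 3}$. Integration by parts gives
\[
    \left| \int a^{(k + 1)} \eta \right|^2
    = \left| \int (a - \xi) \, \eta^{(k + 1)} \right|^2
    \leq C (N / h)^{2k + 3} \int_I (\xi - a)^2.
\]
At each point of $I$, the function $a^{(k + 1)}$ differs from its average $\int a^{(k + 1)} \eta$ by at most $\int_I |a^{(k + 2)}| \leq (h \int_I |a^{(k + 2)}|^2)^{1/2}$. It remains to square and integrate over $I$.
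\myendproof

\subsection{Proof of Lemma \ref{lem:overlap}}

Let $\vartheta \in (0, 1)$. The hidden constants in this proof do not depend on $\vartheta$. We treat the case $\|K_x c\| \leq 3\vartheta$. In the other case, one exchanges $K_x$ and $K'_x$ and replaces $\xi$ by $-\xi$.

By \eqref{eq:var_c}, $K_x \|c\|^2 \preceq \vartheta^2$. Recall that $t \leq \varepsilon(x) \leq \vartheta^2$. The Poincar\'e inequality, \eqref{eq:taylor}, and Lemma \ref{lem:integration} give $\Var_{K_x}(a) \leq L \, K_x \|\nabla a\|^2 \preceq \vartheta^2$. Since $\xi = a + s$ and $K_x s^2 \leq \vartheta^2$, we obtain
\[
    \sigma^2 := \Var_{K_x}(\xi) \preceq \vartheta^2.
\]
Write $\xi_0 = \xi - K_x \xi$ and $K'_x = e^{\xi_0} K_x / S$, where $S$ is the normalizing constant. Let $f = 0 \vee ((2 - |\xi_0|) \wedge 1)$. Chebyshev's inequality gives $K_x\{|\xi_0| \geq 1\} \leq \sigma^2$. Therefore
\[
    K'_x f^2 \geq \frac{1 - \sigma^2}{e S},
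    \quad
    K'_x f \leq \frac{e^2}S,
    \quad
    K'_x \|\nabla f\|^2 \leq \frac{e^2 \sigma}S \big( K_x \|\nabla \xi\|^4 \big)^{1/2},
\]
where the last bound uses the Cauchy-Schwarz inequality. The Poincar\'e inequality for $K'_x$ now implies that
\[
    \frac{1 - \sigma^2}e \leq \frac{e^4}S + e^2 L \sigma \big( K_x \|\nabla \xi\|^4 \big)^{1/2}.
\]
The last term is $\preceq \vartheta$. Choose $\vartheta = A^{-C}$ with $C$ so large that this term is at most $1 / (4e)$ and $\sigma^2 \leq 1/2$. Then $S \leq 4 e^5$. On the set $\{|\xi_0| \leq 1\}$, whose $K_x$-probability is at least $1/2$, we have $K'_x \geq K_x / (4 e^6)$. Hence $\int K_x \wedge K'_x \geq 1 / (8 e^6)$.
\myendproof

\subsection{Proof of Corollary \ref{co:fast}}

Let $B = d + P + L + \log n$, and let $C$ denote constants that depend only on $k$. By \eqref{eq:J}, Assumption \ref{as:parametric}, and Lemma \ref{lem:integration} with $t = 1$,
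\[
    \sup_{x \in \cX} \sfH^2\big( K_{\varphi_\theta}(\cdot \,|\, x), K_{\varphi_{\theta'}}(\cdot \,|\, x) \big)
    \leq \Lambda B^C \|\theta - \theta'\|_\infty.
\]
Let $\cK_0$ correspond to a minimal net of $\Theta$ of radius $1 / (n \Lambda B^C)$. Then $\log |\cK_0| \leq D \log(3 n \Lambda B^C)$ and $\Delta_0 \leq 2\Delta + 2/n$. Theorem \ref{th:stability} gives $\omega(t) \leq B^C t$ for all $t \geq 1 / (2n)$. The Hellinger bound now follows from Theorem \ref{th:main}(a).

Denote the right-hand side of this bound by $t_1$. On the same event, the data processing inequality gives $\sfH^2(\nu, \mu \hat K) \leq t_1$. If $\varphi^* \in \Phi$, then Theorem \ref{th:stability} applies to $\varphi^*$ and the selected log-potential. It yields $\KL(\pi^*, \hat\pi) \leq B^C t_1$.
\myendproof

\section{Proof of Theorem \ref{th:lower}}
\label{sec:lower_proof}

\subsection{Proof of part (a)}

The log-potentials have the form \eqref{eq:example} with $V(y) = y^2 / 2$ and $M = 2$. So the conditional laws have Poincar\'e constant at most $e^2$, and their means are at most $\tau + e^2$ in absolute value. The remaining assumptions are immediate.

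Let $\eta = 1 / (10 \sqrt n)$. Let $\mu$ be the mixture of the uniform distribution on $[-1, 1]$, with weight $\eta$, and the uniform distribution on $\{\tau - 1 \leq |x| \leq \tau\}$, with weight $1 - \eta$. The function $\theta \mapsto \hat\cL(\theta r)$ is convex. Its derivative at $\theta = 1$ is
\[
    U = \frac1n \sum_{i = 1}^n \big( (K_r r)(Z_i) - r(Y_i) \big).
\]
On the event $\{U < 0\}$, this function is strictly decreasing on $[-1, 1]$, and so $\hat\varphi_{\mathrm{ERM}} = r$.

The summands of $U$ are i.i.d.\ and bounded by $2$ in absolute value. If $|x| \geq \tau - 1$, then both $K_0(\cdot \,|\, x)$ and $K_r(\cdot \,|\, x)$ give mass at most $e^2 e^{-(\tau - 2)^2 / 2} = o(1/n)$ to the set $\{r \neq \operatorname{sign} x\}$. Hence, for large $n$,
\[
    \E U = \mu (K_r r - K_0 r) \leq 2\eta + o(1/n) \leq \frac1{4 \sqrt n}.
\]
By symmetry, $\E \, r(Y_1) = 0$, while $\E \, r(Y_1)^2 \to 1$. The samples are independent, so each summand has variance at least $1/2$ for large $n$. The Berry-Esseen theorem gives
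\[
    \mathbb P(U < 0) \geq \int_{-\infty}^{-\sqrt2 / 4} \gamma(y) \, \dd y - \mathcal O(1 / \sqrt n) \geq \frac13
\]
for large $n$, because the integral exceeds $0.36$. On this event,
\[
    \sfH^2\big( \pi^*, \pi^{\hat\varphi_{\mathrm{ERM}}} \big)
    \geq \eta \min_{|x| \leq 1} \sfH^2\big( K_0(\cdot \,|\, x), K_r(\cdot \,|\, x) \big).
\]
The minimum is a positive absolute constant, by continuity and compactness.
\myendproof

\subsection{Proof of part (b)}

We have $\varphi_i(y) = -y^2/2 + \log\cosh(y + \frac12 \log i) + \mathrm{const}$. The derivative of this function is at most $1 + |y|$ in absolute value, and its second derivative is non-positive. So the conditional laws are $1$-strongly log-concave. Completing the square gives
\[
    K_{\varphi_i}(\cdot \,|\, x) = p_i(x) \, \cN\left( \frac{x + 1}2, \frac12 \right) + \big( 1 - p_i(x) \big) \, \cN\left( \frac{x - 1}2, \frac12 \right),
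    \quad
    p_i(x) = \frac{i e^x}{1 + i e^x}.
\]
This verifies the stated assumptions. It also shows that $p_2(x) - p_1(x) \asymp e^{-|x|}$.

For $x_0 \geq 2$, consider the source density
\[
    \mu(x) = \frac{\eta \, \1\{|x| \leq x_0\}}{p_2(x) - p_1(x)},
\]
where $\eta \asymp e^{-x_0}$ is the normalizing constant. Under $\varphi_i$, the output equals $(X + S) / 2$ plus independent Gaussian noise, where $X \sim \mu$, $S \in \{\pm 1\}$, and $\mathbb P(S = 1 \,|\, X) = p_i(X)$. The density of $X + S$ is
\[
    f_i(u) = p_i(u - 1) \, \mu(u - 1) + \big( 1 - p_i(u + 1) \big) \, \mu(u + 1).
\]
By the choice of $\mu$,
\[
    f_2(u) - f_1(u) = \eta \, \1\{|u - 1| \leq x_0\} - \eta \, \1\{|u + 1| \leq x_0\}.
\]
This difference vanishes outside the intervals $[x_0 - 1, x_0 + 1]$ and $[-x_0 - 1, -x_0 + 1]$. On the first interval, $p_1(u - 1) \geq 1/2$ and $\mu(u - 1) \asymp 1$. On the second, $1 - p_1(u + 1) \geq 1/2$ and $\mu(u + 1) \asymp 1$. So $f_1 \gtrsim 1$ on both, and the data processing inequality gives
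\[
    \sfH^2(\mu K_{\varphi_1}, \mu K_{\varphi_2}) \leq \sfD(f_1, f_2) \lesssim \eta^2.
\]
On the other hand, $\cR_\mu(K_{\varphi_1}, K_{\varphi_2}) \gtrsim \mu([-1, 1]) \gtrsim \eta$. Take $x_0 = \frac12 \log n + C$ with a large absolute constant $C$. Then $x_0 \leq \tau$ for large $n$, and $\omega(1/(4n)) \gtrsim 1 / \sqrt n$. Theorem \ref{th:main}(b) completes the proof.
\myendproof

\subsection{Proof of part (c)}

Let $\ell = \log n$ and $\varphi_\theta(y) = \ell |y| + \theta r(y)$. The stated assumptions are immediate. For $\theta \in \{0, 1\}$ and all $y$,
\[
    \big| e^{\varphi_\theta(y)} - 2 \cosh(\ell y + \theta) \big| \leq 3 e^{\ell + 1},
    \quad \text{while} \quad
    \int 2 \cosh(\ell y + \theta) \, \gamma(y - x) \, \dd y \geq e^{\ell^2 / 2}.
\]
Consequently, uniformly in $x$, the law $K_{\varphi_\theta}(\cdot \,|\, x)$ is within total variation distance $o(1/n)$ of
\[
    \widetilde K_\theta(\cdot \,|\, x) = p_\theta(x) \, \cN(x + \ell, 1) + \big( 1 - p_\theta(x) \big) \, \cN(x - \ell, 1),
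    \quad
    p_\theta(x) = \frac1{1 + e^{-2\ell x - 2\theta}}.
\]
Replacing $K_{\varphi_\theta}$ by $\widetilde K_\theta$ changes each Hellinger distance below by $o(1 / \sqrt n)$, so we work with $\widetilde K_\theta$.

Let $\eta = c_1 / \sqrt n$ with a small absolute constant $c_1$. Define $x_0$ by $e^{-2\ell x_0} = \eta$, so that $0 < x_0 \leq 1$ for large $n$. Let $\mu$ be uniform on $\{\pm x_0\}$, and put $\nu_\theta = \mu \widetilde K_\theta$. We have $|p_1 - p_0| \lesssim \eta$ at both points $\pm x_0$. Hence
\[
    |\nu_1(y) - \nu_0(y)| \lesssim \eta \sum_{\pm, \pm} \gamma(y \pm x_0 \pm \ell),
    \quad
    \nu_0(y) \geq \frac14 \big( \gamma(y - x_0 - \ell) + \gamma(y + x_0 + \ell) \big).
\]
Each of the four centres in the first bound lies within distance $2$ of a centre in the second. Since $\int \gamma(y - u)^2 / \gamma(y) \, \dd y = e^{u^2}$, we obtain
\[
    \sfH^2(\nu_0, \nu_1) \leq \int \frac{(\nu_1 - \nu_0)^2}{\nu_0} \lesssim \eta^2.
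\]
On the other hand, $\widetilde K_\theta(\cdot \,|\, {-x_0})$ gives mass $(1 + o(1)) \, e^{2\theta} \eta$ to the positive half-line. By the data processing inequality, $\cR_\mu(\widetilde K_0, \widetilde K_1) \gtrsim \eta$. For small enough $c_1$, this shows that $\omega(1 / (4n)) \gtrsim 1 / \sqrt n$. Theorem \ref{th:main}(b) completes the proof.
\myendproof

\end{document}
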